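# Ordered Regrets Suffice: A First-Order Proof of the Approximate $(\Phi,f)$-Regret-Matching Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret-matching algorithms remain sound when their regrets are estimated rather than stored. D'Orazio, Morrill, Wright, and Bowling made this precise with a general potential bound and explicit regret bounds for polynomial and exponential link functions. The explicit bounds rest on three imported smoothness inequalities. We give a self-contained proof of all of these bounds, with the same constants, that does not use those inequalities. By convexity, the worst reward vector takes only the two extreme values. The played action is then either a best action or a worst action, so all regrets move in the same direction. Along such a move, the change in the link function's normalizer has a known sign and can be discarded. What remains is one scalar inequality for each link function. No second derivative is taken.

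## 1 Introduction

Counterfactual regret minimization (CFR) [13] solves an imperfect information game by running a learner, typically regret matching [8], at every information state. When the game is too large for a table of regrets, the regrets can be predicted instead. Waugh *et al.* [12] bounded the cost of prediction error for ordinary regret matching. D'Orazio *et al.* [3, 4] extended this guarantee to the **$(\Phi,f)$-regret-matching** algorithms of Greenwald *et al.* [7], and deduced exploitability bounds for the resulting game solver, **$f$-RCFR**.

The analysis in [4] has two parts. The first turns an approximate Blackwell condition into a bound on a potential function, through a theorem of Gordon [5]. The second turns this into regret bounds by citing three smoothness inequalities, or *Gordon triples*, from [7].

Most of the work lies in these citations. The usual treatment of the normalized potentials $\|x^+\|_p^2$ and $\tau\ln\sum_i e^{x_i/\tau}$ expands them to second order and estimates a Hessian [1], or uses Hoeffding's lemma [9] for the latter. The former needs extra care because it is not twice differentiable on the boundary of the negative orthant. Later extensions [2, 11] also start from smoothness inequalities. Kwon [10] obtains bounds for the exact polynomial algorithm by a reduction to follow-the-regularized-leader.

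In this paper, we show that smoothness in all directions is more than the theorem needs. It is enough to compare the link function at two vectors that are **ordered coordinatewise**. For a normalized link function, this comparison has two steps: put both outputs over the larger denominator, and bound the numerator with a tangent line. This is our main contribution. We also shorten the first part of the analysis to two displayed lines, although its idea remains that of [4, 7, 12].

The ingredients have precedents. Passing to extreme rewards by convexity appears in Hoeffding's work [9] and in minimax analyses of prediction with expert advice [6]. Discarding the change in the normalizer is a first-order counterpart of discarding a negative Hessian term in [1]. Our observation is that the first device makes the regret vector one-signed, which permits the second without any Hessian.

Section 2 states the results for online decision problems, with Theorems 1–5 numbered as in [4]. Section 3 derives the $f$-RCFR bounds. The appendix contains the complete proofs of Theorems 1–5.

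## 2 Online Decision Problems

### 2.1 Background

Let $A$ be a finite set of actions and $\Pi\subseteq[-U,U]^A$ the set of reward functions. On round $k$, the learner chooses a policy $\sigma_k\in\Delta(A)$ and the environment chooses $r_k\in\Pi$, possibly using the past and $\sigma_k$. An action $a_k\sim\sigma_k$ is then drawn and $r_k$ is revealed. Inequalities between vectors, and the positive part $x^+$, are coordinatewise.

#### 2.1.1 Action Transformations

Fix a finite set $\Phi$ of **action transformations** $\phi:A\to\Delta(A)$. Write $[\phi](\sigma)=\sum_a\sigma(a)\phi(a)$, and let $\delta_a$ be the point mass at $a$. The **maximal activation** is
$$\mu=\max_{a\in A}\big|\{\phi\in\Phi:\phi(a)\ne\delta_a\}\big|.$$
The external transformations, $\Phi_{EXT}$, are the $|A|$ constant maps to point masses. For them, $\mu=|A|-1$.

#### 2.1.2 Regret

For any $r\in[-U,U]^A$, define the regret vectors
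$$\rho(a,r)=\big(r\cdot\phi(a)-r(a)\big)_{\phi\in\Phi},\qquad \rho(\sigma,r)=\sum_a\sigma(a)\rho(a,r).$$
Their entries lie in $[-2U,2U]$, and $\rho(a,r)$ has at most $\mu$ nonzero entries. The cumulative regret is $R_t=\sum_{k=1}^t\rho(a_k,r_k)$, with $R_0=0$.

### 2.2 Approximate Regret-Matching

A **link function** is a map $f:\mathbb R^\Phi\to\mathbb R^\Phi_+$. Before round $k$, an **approximate $(\Phi,f)$-regret-matching** algorithm forms an arbitrary estimate $\tilde R_{k-1}$ of $R_{k-1}$. It then chooses any policy satisfying
$$\sum_{\phi\in\Phi}f(\tilde R_{k-1})_\phi\,\big([\phi](\sigma_k)-\sigma_k\big)=0.\tag{1}$$
In other words, $\sigma_k$ is a stationary distribution of the weighted average of the maps $[\phi]$, and it is unrestricted when all the weights vanish.

Equation (1) is homogeneous in the weights. So if $g(x)$ is a positive multiple of $f(x)$ for each $x$, then $f$ and $g$ define the same algorithms.

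**Theorem 1.** *An approximate $(\Phi,f)$-regret-matching algorithm satisfies*
$$f(x)\cdot\rho(\sigma_k,r)\le 2U\,\|f(x)-f(\tilde R_{k-1})\|_1$$
*for every $r\in\Pi$ and $x\in\mathbb R^\Phi$.*

The case $x=R_{k-1}$ is the $(\Phi,f,\epsilon)$-Blackwell condition of [4]. For a link function $g$, denote the cumulative approximation error by
$$\epsilon_t=\sum_{k=1}^t\|g(R_{k-1})-g(\tilde R_{k-1})\|_1 .$$

**Theorem 2.** *Suppose that $G:\mathbb R^\Phi\to\mathbb R$, a link function $g$, and a constant $C$ satisfy*
$$G(x+\rho(a,r))\le G(x)+g(x)\cdot\rho(a,r)+C\tag{2}$$
*for all $x\in\mathbb R^\Phi$, $a\in A$, and $r\in\Pi$. Then, for every approximate $(\Phi,g)$-regret-matching algorithm and every $t\ge0$,*
$$\mathbb E[G(R_t)]\le G(0)+tC+2U\,\mathbb E[\epsilon_t].$$

A **Gordon triple** $\langle G,g,\gamma\rangle$ satisfies $G(x+y)\le G(x)+g(x)\cdot y+\gamma(y)$ for all $x$ and $y$. It therefore satisfies (2) with $C=\sup_{a,r}\gamma(\rho(a,r))$, which gives the general bound of [4]. As usual, each $G(R_k)$ is assumed integrable. This is automatic for continuous $G$, because $R_k$ is bounded.

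*Reading the statements of [4].* Two points of notation there need interpretation.

First, the definition in [4] phrases the condition for unrestricted play in terms of $\tilde R_{k-1}$, while the proof uses the condition that the weights vanish. We follow the proof.

Second, [4] prints $\epsilon_t$ without an expectation. The two forms agree when $\epsilon_t$ is deterministic, and in general the expectation is necessary. To see this, take two actions, $\Phi_{EXT}$, $f(x)=x^+$, and $r_k=(1,0)$, with $\tilde R_0=0$ and $\sigma_1$ uniform. If $a_1=1$, use exact regrets from then on. Otherwise, always use the estimate $(0,1)$. The expected maximum regret is at least $t/2$, yet $\epsilon_t=0$ with probability $1/2$.

### 2.3 Bounds for Specific Link Functions

It remains to establish (2) for particular potentials. The following lemma reduces this task to ordered pairs of vectors.

**Lemma 1 (ordered pairs suffice).** *Let $G$ be convex with continuous gradient $g$. Let $1\le p\le\infty$, $q\ge1$, and $L\ge0$. If*
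$$\big(g(w)-g(u)\big)\cdot(w-u)\le L\,\|w-u\|_p^q\qquad\text{whenever }u\le w,\tag{3}$$
*then (2) holds with $C=\frac Lq\,(2U\mu^{1/p})^q$, where $\mu^{1/\infty}=1$.*

The ordering helps because each gradient below has the form $g(x)_i=h(x_i)/Z(x)$, with $h\ge0$ and $Z$ nondecreasing. For $u\le w$, this gives
$$g(w)_i-g(u)_i\le\frac{h(w_i)-h(u_i)}{Z(w)},$$
so only the scalar function $h$ has to be examined. Without the ordering this inequality fails, since lowering one input of a softmax raises all the other outputs.

#### 2.3.1 Polynomial

Let $f(x)_i=(x_i^+)^{p-1}$.

**Theorem 3.** *For $p>2$, every approximate $(\Phi,f)$-regret-matching algorithm satisfies*
$$\mathbb E\Big[\max_{\phi\in\Phi}\tfrac1tR_t^\phi\Big]\le\frac1t\sqrt{4t(p-1)U^2\mu^{2/p}+2U\,\mathbb E[\epsilon_t]}.$$
*Here $\epsilon_t$ is measured with $g(x)_i=2(x_i^+)^{p-1}/\|x^+\|_p^{p-2}$, and $g(x)=0$ if $x^+=0$.*

**Theorem 4.** *For $1<p\le2$, every approximate $(\Phi,f)$-regret-matching algorithm satisfies*
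$$\mathbb E\Big[\max_{\phi\in\Phi}\tfrac1tR_t^\phi\Big]\le\frac1t\Big(t(2U)^p\mu+2U\,\mathbb E[\epsilon_t]\Big)^{1/p}.$$
*Here $\epsilon_t$ is measured with $g(x)_i=p(x_i^+)^{p-1}$.*

#### 2.3.2 Exponential

Let $f(x)_i=e^{x_i/\tau}$ with $\tau>0$.

**Theorem 5.** *Every approximate $(\Phi,f)$-regret-matching algorithm satisfies*
$$\mathbb E\Big[\max_{\phi\in\Phi}\tfrac1tR_t^\phi\Big]\le\frac1t\Big(\tau\ln|\Phi|+2U\,\mathbb E[\epsilon_t]\Big)+\frac{2U^2}{\tau}.$$
*Here $\epsilon_t$ is measured with $g(x)_i=e^{x_i/\tau}/\sum_je^{x_j/\tau}$.*

## 3 Extensive-Form Games

### 3.1 Background

Consider a finite two-player zero-sum game with perfect recall and utilities in $[-U,U]$. Player $i$ has information states $\mathcal S_i$, and the actions at state $s$ form a subset $A(s)$ of the action set $\mathcal A$. Given strategy profiles $\sigma^1,\dots,\sigma^t$, let $R^{EXT}_{i,t}$ be the most that player $i$ could have gained in total by switching to one fixed strategy on all rounds.

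### 3.2 Counterfactual Regret Minimization

Suppose that player $i$ plays to reach $s\in\mathcal S_i$ and takes action $a$ there, while all other decisions follow $\sigma$. The **counterfactual value** $v_i^\sigma(s,a)$ is the expectation of $i$'s utility times the indicator that $s$ is reached. In particular, it lies in $[-U,U]$.

Each state is thus an online decision problem with $\Phi=\Phi_{EXT}$. Its cumulative counterfactual regret vector is
$$R_t(s)=\sum_{k=1}^t\rho\big(\sigma^k(s),\,v_i^{\sigma^k}(s,\cdot)\big).$$
The following published result is used only in this section.

**Theorem 6 (Zinkevich *et al.* [13]).** *For each player, $R^{EXT}_{i,t}\le\sum_{s\in\mathcal S_i}\big(\max_aR_t(s)_a\big)^+$. If $R^{EXT}_{i,t}/t\le\varepsilon_i$ for $i=1,2$, then the profile of sequence-weighted average strategies is an $(\varepsilon_1+\varepsilon_2)$-Nash equilibrium.*

### 3.3 $f$-RCFR

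The $f$-RCFR algorithm plays $\sigma^k(s)\propto f(\tilde R_{k-1}(s))$, and plays arbitrarily if these weights vanish. This is (1) for $\Phi_{EXT}$. With $g$ as in Theorems 3–5, let
$$\epsilon_t(s)=\sum_{k=1}^t\|g(R_{k-1}(s))-g(\tilde R_{k-1}(s))\|_1,$$
and define
$$B_t(n,\epsilon)=\begin{cases}\sqrt{4t(p-1)U^2(n-1)^{2/p}+2U\epsilon}&\text{polynomial, }p>2,\\[2pt] \big(t(2U)^p(n-1)+2U\epsilon\big)^{1/p}&\text{polynomial, }1<p\le2,\\[2pt] \tau\ln n+2U^2t/\tau+2U\epsilon&\text{exponential.}\end{cases}$$

**Corollary 1.** *After $t$ iterations of $f$-RCFR,*
$$\frac{R^{EXT}_{i,t}}t\le\varepsilon_{i,t}:=\frac1t\sum_{s\in\mathcal S_i}B_t\big(|A(s)|,\epsilon_t(s)\big)\le\frac{|\mathcal S_i|}{t}\,B_t\Big(|\mathcal A|,\max_{s\in\mathcal S_i}\epsilon_t(s)\Big),$$
*and the average profile is an $(\varepsilon_{1,t}+\varepsilon_{2,t})$-Nash equilibrium.*

*Proof.* Take $G$ and $C$ from the proof of the corresponding theorem. Since $G$ is convex, averaging (2) over $a\sim\sigma$ shows that (2) also holds with $\rho(\sigma,r)$ in place of $\rho(a,r)$. Apply this inequality and Theorem 1 at $x=R_{k-1}(s)$, and sum over $k$:
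$$G(R_t(s))\le G(0)+tC+2U\epsilon_t(s).$$
In the three cases, $\max_a x_a$ is at most $G(x)^{1/2}$, $G(x)^{1/p}$, and $G(x)$, respectively. Hence $\max_aR_t(s)_a\le B_t(|A(s)|,\epsilon_t(s))$. The function $B_t$ is nonnegative and nondecreasing in both arguments, so Theorem 6 finishes the proof. ∎

## 4 Conclusions

The approximate regret-matching bounds follow from the fixed-point equation and a comparison of link outputs at ordered vectors. The saving comes from the form of a regret vector, whose entries all subtract the same reward $r(a)$. A Gordon triple controls arbitrary increments, whereas the worst increments of an online decision problem have a single sign. Lemma 1 applies to any convex, continuously differentiable potential, so the same test is available for other link functions.

## A Existing Results

The proofs below cite no result from online learning. They use the inequalities of Hölder and Jensen, the convexity of $\|x^+\|_p$ and of log-sum-exp, and two scalar facts:

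- **Tangent line.** If $h$ is convex and differentiable, then $h(b)-h(a)\le h'(b)(b-a)$.
- **Subadditivity.** If $a,b\ge0$ and $0<\alpha\le1$, then $(a+b)^\alpha\le a^\alpha+b^\alpha$.

## B Proofs

### B.1 Proof of Theorem 1

The inner product of (1) with $r$ gives $f(\tilde R_{k-1})\cdot\rho(\sigma_k,r)=0$. Hence
$$f(x)\cdot\rho(\sigma_k,r)=\big(f(x)-f(\tilde R_{k-1})\big)\cdot\rho(\sigma_k,r)\le2U\,\|f(x)-f(\tilde R_{k-1})\|_1.\qquad∎$$

### B.2 Proof of Theorem 2

Let $\mathbb E_k$ average over $a_k\sim\sigma_k$, conditionally on everything chosen before that draw. By (2) and Theorem 1,
$$\mathbb E_k[G(R_k)]-G(R_{k-1})\le C+g(R_{k-1})\cdot\rho(\sigma_k,r_k)\le C+2U\,\|g(R_{k-1})-g(\tilde R_{k-1})\|_1.$$
Take expectations and sum over $k\le t$. ∎

### B.3 Proof of Lemma 1

Fix $x$ and $a$, and put $y=\rho(a,r)$. Since $y$ is linear in $r$, the quantity $G(x+y)-G(x)-g(x)\cdot y$ is convex in $r$. It is therefore enough to bound it at the vertices of the cube $[-U,U]^A$.

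At a vertex, either $r(a)=U$ and $y\le0$, or $r(a)=-U$ and $y\ge0$. In both cases, $x$ and $x+sy$ are ordered for every $s>0$. The inequality in (3) is symmetric in $u$ and $w$, so it applies to this pair and gives
$$G(x+y)-G(x)-g(x)\cdot y=\int_0^1\big(g(x+sy)-g(x)\big)\cdot y\,ds\le\int_0^1Ls^{q-1}\|y\|_p^q\,ds=\frac Lq\|y\|_p^q.$$
Finally, $\|y\|_p\le2U\mu^{1/p}$, because $y$ has at most $\mu$ nonzero entries, each of size at most $2U$. ∎

In the remaining proofs, $u\le w$ and $d=w-u\ge0$. Each $g(x)$ is a positive multiple of $f(x)$, so Theorem 2 applies to the algorithm once (2) is known.

### B.4 Proof of Theorem 3

The convex function $G(x)=\|x^+\|_p^2$ has continuous gradient $g$. This is the chain rule where $x^+\ne0$. Where $x^+=0$, it follows from $0\le G(x+y)\le\|y\|_p^2$ and $0\le g(x+y)\le2y^+$.

If $w^+=0$, then $g(u)=g(w)=0$ and (3) is trivial. Otherwise, $\|u^+\|_p\le\|w^+\|_p$ and the tangent line give
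$$g(w)_i-g(u)_i\le2\,\frac{(w_i^+)^{p-1}-(u_i^+)^{p-1}}{\|w^+\|_p^{p-2}}\le2(p-1)\,\frac{(w_i^+)^{p-2}}{\|w^+\|_p^{p-2}}\,d_i.$$
Multiply by $d_i$ and sum. By Hölder's inequality, $\sum_i(w_i^+)^{p-2}d_i^2\le\|w^+\|_p^{p-2}\|d\|_p^2$, so (3) holds with $L=2(p-1)$ and $q=2$.

Lemma 1 gives $C=4(p-1)U^2\mu^{2/p}$. Now apply Theorem 2, using $G(0)=0$ and, by Jensen's inequality, $\mathbb E[\max_\phi R_t^\phi]\le\mathbb E[G(R_t)]^{1/2}$. ∎

### B.5 Proof of Theorem 4

The convex function $G(x)=\|x^+\|_p^p$ has continuous gradient $g$. Since $w_i^+\le u_i^++d_i$, subadditivity gives
$$g(w)_i-g(u)_i\le p\,d_i^{\,p-1}.$$
Multiplying by $d_i$ and summing gives (3) with $L=q=p$.

Lemma 1 gives $C=(2U)^p\mu$. Now apply Theorem 2, using $G(0)=0$ and, by Jensen's inequality, $\mathbb E[\max_\phi R_t^\phi]\le\mathbb E[G(R_t)]^{1/p}$. ∎

### B.6 Proof of Theorem 5

The convex function $G(x)=\tau\ln\sum_ie^{x_i/\tau}$ has continuous gradient $g$. The inequality $\sum_je^{u_j/\tau}\le\sum_je^{w_j/\tau}$ and the tangent line give
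$$g(w)_i-g(u)_i\le\frac{e^{w_i/\tau}-e^{u_i/\tau}}{\sum_je^{w_j/\tau}}\le\frac{g(w)_i\,d_i}{\tau}.$$
Multiply by $d_i$ and sum. Since $\sum_ig(w)_i=1$, (3) holds with $L=1/\tau$, $p=\infty$, and $q=2$.

Lemma 1 gives $C=2U^2/\tau$. Now apply Theorem 2, using $G(0)=\tau\ln|\Phi|$ and $\max_\phi R_t^\phi\le G(R_t)$. ∎
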